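# Trajectory Approximation of the Continuity Equation without Switching: An Activation Function for Dimensions Three and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural ordinary differential equations (ODEs) with $d$ neurons in $\mathbb R^d$ are known to approximate solutions of the continuity equation, uniformly in time in the 2-Wasserstein distance, by switching their weights rapidly. We show that the switching can be removed altogether. For $d\ge 3$ and a suitable fixed smooth activation function, constant weights approximate every solution with a bounded Lipschitz vector field and a compactly supported initial measure. A Baire-generic 1-Lipschitz activation has the same property. For these activations, three switches suffice in the plane if the initial measure has no atoms. On the line, and in the plane if there is an atom, every Lipschitz activation needs at least order $1/\epsilon$ switches for accuracy $\epsilon$ in the worst case, and our activations attain this order. The same lower bound holds in every dimension for nonnegative activations, such as the ReLU and logistic functions.

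## I. INTRODUCTION

A neural ODE [3] is a control system whose inputs are the weights of a network. When the weights are piecewise constant, the number of switches plays the role of depth, and it has become a common measure of the cost of transporting one probability measure to another [13], [1], [7].

Elamvazhuthi, Gharesifard, Bertozzi and Osher [6] showed that a neural ODE with only $d$ neurons can follow an entire curve of measures in $\mathbb R^d$. With so few neurons the target vector field cannot in general be approximated strongly, so they approximate it weakly, by fast switching. The quantitative version in [5] uses $O(1/\epsilon)$ switches to follow the flow of a fixed wide network to accuracy $\epsilon$. Switching is avoided in [9], at the price of time-dependent biases and growing width.

The closest results on time-independent vector fields concern the endpoint only. De Nitti and Fernández-Real [4] transport one density to another by an autonomous field of unrestricted form. Liu, Lü and Zuazua [10] interpolate finite data sets by wide autonomous networks, and prove that autonomous flows are not universal in the uniform norm. For ReLU networks, endpoint control of measures by constant weights is posed as a question in [1].

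*Statement of Contributions:* We determine the order of the number of switches that the theorem of [6] requires for the best activation function it allows. For $d\ge3$ this number is zero. The activation is obtained by a device of Maiorov and Pinkus [11] (see also [14]), which lets one neuron imitate any function of one variable. This device leaves the vector field autonomous and a sum of only $d$ ridge functions. The main work is to show that such a field can imitate an arbitrary time-dependent flow. We make most particles record their starting cell, and the elapsed time, in the fine digits of one coordinate, which a single neuron reads. Storing a discrete state in the digits of a coordinate is familiar from Moore's work [12], and compressing cells to points is used in [13]. We also settle dimensions one and two. We give no bounds on the size or precision of the weights.

## II. PROBLEM FORMULATION AND MOTIVATION

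Let $\sigma:\mathbb R\to\mathbb R$ be globally Lipschitz, and let $\Sigma$ apply $\sigma$ to each coordinate. On the time interval $[0,1]$, consider

$$\dot x=A(t)\Sigma(W(t)x+\theta(t)), \tag{1}$$

with piecewise constant weights $A(t),W(t)\in\mathbb R^{d\times d}$ and $\theta(t)\in\mathbb R^d$. A *switch* is a discontinuity of $(A,W,\theta)$. Throughout, $\mu_0$ is a compactly supported probability measure. If $\Phi$ is the flow of (1), then $(\Phi_t)_\#\mu_0$ solves the associated continuity equation.

The targets are the solutions of

$$\partial_t\mu+\nabla\cdot(V_t\mu)=0,\qquad \mu(0)=\mu_0, \tag{2}$$

where $V$ is bounded, measurable in time and uniformly Lipschitz in space. By [6, Theorem IV.1], if shallow networks with activation $\sigma$ are dense in the continuous functions on compact sets, then for each $\epsilon>0$ some piecewise constant weights achieve

$$\sup_{t\in[0,1]}W_2\big((\Phi_t)_\#\mu_0,\mu_t\big)\le\epsilon. \tag{3}$$

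Let $\mathcal V$ be the class of such $V$ whose bound and Lipschitz constant are at most $1$. Given $\sigma$ and $\mu_0$, let $N(\epsilon)$ be the least number of switches that suffices for (3) for every $V\in\mathcal V$.

**Problem II.1.** Must $N(\epsilon)$ tend to infinity as $\epsilon\to0$? How small can it be made by the choice of $\sigma$?

One might expect divergence, since a target can return to an earlier state and then continue differently, which an autonomous flow cannot do. Theorem IV.3 shows that the answer depends on the dimension and on the atoms of $\mu_0$.

## III. NOTATION AND PRELIMINARIES

We write $\mathcal P_2(\mathbb R^d)$ for the probability measures with finite second moment, with the 2-Wasserstein distance $W_2$; see [2]. A *motion* is a Borel map $x\mapsto X_\cdot(x)\in C([0,1];\mathbb R^d)$ with $X_0(x)=x$ and

$$\|X\|^2:=\int\sup_{t\in[0,1]}|X_t(x)|^2\,d\mu_0(x)<\infty .$$

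Any two motions satisfy

$$\sup_t W_2\big((X_t)_\#\mu_0,(Y_t)_\#\mu_0\big)\le\|X-Y\|. \tag{4}$$

A motion is *regular* if $X_t(x)-x$ is bounded and Lipschitz in $(t,x)$. Regular motions are dense, since $X_t(x)-x$ can be approximated by finite sums $\sum_j\phi_j(x)\zeta_j(t)$ with $\phi_j\in C_c^\infty$, $\zeta_j$ smooth and $\zeta_j(0)=0$. The flow $X$ of the field in (2) is a regular motion, and $\mu_t=(X_t)_\#\mu_0$ [2, Section 8.1].

Our positive results use the following condition.

**Assumption III.1.** **(Density of single neurons)** The function $\sigma$ is globally Lipschitz, and the functions $s\mapsto a\sigma(ws+\theta)$, with $a,w,\theta\in\mathbb R$, are dense in $C([-1,1])$.

For an example, list the polynomials with rational coefficients as $p_1,p_2,\dots$. Take $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and set

$$\sigma(s)=\sum_{k\ge1}c_k\,(\chi p_k)(5^ks-3),$$

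where $c_k>0$ is so small that the $k$th term has $C^k$ norm at most $2^{-k}$. The terms have disjoint supports. Hence $\sigma$ is smooth, compactly supported, and satisfies the assumption.

The assumption also holds on a residual set of 1-Lipschitz functions, for the topology of locally uniform convergence. Indeed, being able to approximate $p_k$ with error less than $1/j$ is an open condition on $\sigma$, and it can be arranged by changing $\sigma$ arbitrarily far from the origin. An activation satisfying Assumption III.1 is not a polynomial, so by [8] it satisfies the hypotheses of [6].

A *ridge field* is a vector field $Q(x)=\sum_{i=1}^d f_i(w_i\cdot x)\,a_i$, with $a_i,w_i\in\mathbb R^d$ and bounded Lipschitz functions $f_i$. This class is invariant under affine changes of coordinates and rescaling of time.

**Lemma III.2.** Under Assumption III.1, the flow of a finite concatenation in time of ridge fields is a limit, uniformly on $[0,1]\times\operatorname{supp}\mu_0$, of flows of (1) with no additional switches.

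*Proof.* Take a ball containing the unit neighborhood of all the trajectories concerned. Approximating each $f_i$ by one neuron approximates each ridge field uniformly on this ball. Now apply Grönwall's inequality with the Lipschitz constant of the ridge fields. ∎

## IV. ANALYSIS

We state the results first.

**Theorem IV.1. (Main Result)** Let $d\ge3$ and let Assumption III.1 hold. For every motion $X$ and every $\epsilon>0$, there are constant weights $A,W,\theta$ whose flow satisfies $\|\Phi-X\|\le\epsilon$. In particular, constant weights achieve (3) for every solution of (2).

The mean square over $x$ cannot be replaced by a supremum, because no autonomous flow exchanges and compresses two disjoint balls [10, Theorem 2.7]. If $\mu_0$ has no atoms, the target need not come from a vector field at all.

**Corollary IV.2. (Arbitrary Curves)** Let $d\ge3$ and let Assumption III.1 hold. Let $\mu\in C([0,1];\mathcal P_2(\mathbb R^d))$, with $\mu_0$ compactly supported and atomless. Then for every $\epsilon>0$, constant weights achieve (3).

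**Theorem IV.3. (Number of Switches)**

1. Let $\sigma$ be any globally Lipschitz function. Suppose that $d=1$, or that $d=2$ and $\mu_0$ has an atom, or that $\sigma\ge0$. Then $N(\epsilon)\ge c/\epsilon$ for all small $\epsilon$, where $c>0$ depends only on $d$ and $\mu_0$.
2. Let Assumption III.1 hold. Then $N(\epsilon)=0$ if $d\ge3$, and $N(\epsilon)\le3$ if $d=2$ and $\mu_0$ is atomless. In the remaining cases $N(\epsilon)=\Theta(1/\epsilon)$.

We begin with the ridge field behind Theorem IV.1. We work on a lattice of unit size and rescale at the end. Put $n=d-2\ge1$, and write points as $(u,v,q)\in\mathbb R\times\mathbb R^n\times\mathbb R$. We call $u$ the *position*. Let $\alpha$ be the multiple of $(10^{-1},\dots,10^{-n})$ with $10\sum_i\alpha_i=1$. Consider

$$\dot u=g(q),\qquad \dot v_i=f_i(v_i)+\alpha_iF(u),\qquad \dot q=g(q)+10\sum_{i=1}^n f_i(v_i). \tag{5}$$

This is a ridge field with the $d$ profiles $F,f_1,\dots,f_n,g$. For all choices of the profiles,

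$$\ell:=u-q+10\sum_i v_i\quad\text{satisfies}\quad \dot\ell=F(u). \tag{6}$$

Let $0<\rho<1/100$. For $1\le i\le n+1$ and $k\in\mathbb Z$, take numbers $r_{i,k}$ with $|r_{i,k}-k|\le\rho/(100d)$. Let $S_i$ be the continuous function that equals $r_{i,k}-s$ for $|s-k|\le0.49$ and is affine on the gaps between these intervals. Then $|S_i|\le1/2$, and $S_i$ increases through one zero in each gap. Set

$$f_i=S_i\quad(i\le n),\qquad g=\lambda S_{n+1},\qquad \lambda=1/20 .$$

The *rail* with index $k\in\mathbb Z^{n+1}$ is the line on which $(v,q)=(r_{1,k_1},\dots,r_{n+1,k_{n+1}})$. Forward solutions of (5) with $F=0$ are called *free*. The plan is that free motion brings particles to the rails, a small $F$ moves them slowly along the rails, and narrow spikes of $F$ send them from one rail to another.

**Lemma IV.4.** Every free solution stays within a distance $C_0=C_0(d)$ of its initial point. For almost every $(v,q)$, the free solution from $(u,v,q)$ converges to a point of a rail, with a position of the form $u+\Psi(v,q)$. Given finitely many hyperplanes $\{u=c\}$, almost every free solution meets them only transversally.

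*Proof.* Each $v_i$ moves monotonically between consecutive zeros of $f_i$. It converges to some $r_{i,k}$ unless it starts at a zero in a gap. Thus $p(t)=10\sum_if_i(v_i(t))$ tends to $0$, and $\int_0^\infty|p|\le10n$.

We have $\dot q=g(q)+p$. By the sign of $g$, each upward crossing of $[k+0.01,k+0.49]$ uses at least $0.48$ of $\int|p|$, as does each downward crossing of $[k-0.49,k-0.01]$. This bounds the displacement of $q$, and (6) then bounds that of $u$.

A level at which $g\ne0$ can be crossed in only one direction for large $t$. Hence $q$ converges, necessarily to a zero of $g$. For fixed $v(0)$, at most one value of $q(0)$ leads to a given zero in a gap, since solutions move apart while both lie in the gap. As the equations for $(v,q)$ do not involve $u$, the second assertion follows.

Finally, $u(t)-u(0)$ is a $C^1$ function of $t$ determined by $(v(0),q(0))$. Its critical values form a null set, so Fubini's theorem gives the last assertion. ∎

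The next lemma describes the free solution that follows a displacement from a rail in the direction $\alpha$. Define

$$b_j=(10^{j-1},\dots,10,1,0,\dots,0)\in\mathbb Z^n,\qquad \mathcal B=\{0,\pm b_1,\dots,\pm b_n\}.$$

**Lemma IV.5.** Let $(v,q)$ and $(v',q')$ be rails with indices $k$ and $k+(b,m)$, where $b\in\mathcal B$. Let $P$ satisfy either

- (a) $m=0$ and $0<|P|\le0.4$, or
- (b) $m=\operatorname{sgn}P$ and $0.7\le|P|\le0.9$.

Put $J=10\sum_i(v_i'-v_i)-P$. Along the free solution from $(c,v+J\alpha,q)$ we have $10\sum_if_i=Pe^{-t}$. This solution converges to the point of the rail $(v',q')$ with position

$$c+q'-q-P=c+J+q'-q-10\sum_i(v_i'-v_i). \tag{7}$$

For small $t>0$, $\dot u$ has the sign of $-P$. It vanishes for at most one $t>0$, and then $u\ne c$.

We call this solution the *flight* from $c$ with *kick* $J$. The position at which $\dot u$ vanishes for $t>0$, if there is one, is its *turning position*.

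*Proof.* There is $J_0$ with $\|b-J_0\alpha\|_1\le1/9$. Hence $e_0:=\|v'-v-J_0\alpha\|_1<1/8$ and $|J-J_0|\le10e_0+1$. Since $\alpha_i\le1/10$,

$$|v_i'-v_i-J\alpha_i|\le2e_0+0.1<0.35 .$$

So $v_i(t)$ starts in the linear part of $f_i$ around $v_i'$, and $f_i(v_i(t))=(v_i'-v_i-J\alpha_i)e^{-t}$. Summing gives

$$\dot q(t)=g(q(t))+Pe^{-t}.$$

By symmetry, assume $P>0$. Then zeros of $g$ are crossed only upward, so $q(t)>q$ for $t>0$.

In case (a), $g<0$ on $(q,q+0.4]$. Hence $q(t)<q+P$ for all $t$, the equation stays linear, $q(t)\to q$, and $\dot u<0$ for $t>0$.

In case (b), we have $g(s)\le\lambda(q'-s)$ on $[q,q']$. Therefore

$$e^{\lambda t}(q'-q(t))\ge0.99-\frac{0.9}{1-\lambda}>0,$$

so $q(t)<q'$ for all $t$. On the other hand, $q(2)-q\ge0.7(1-e^{-2})-\lambda>0.55$. Thus $q(t)$ crosses the zero in the gap exactly once, and then increases to $q'$. Accordingly $u$ first decreases and then increases.

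In both cases (7) follows from (6). ∎

We now assemble flights into prescribed itineraries. This is the main step.

**Proposition IV.6.** Let $d\ge3$, let $X$ be a regular motion that is $L$-Lipschitz in $x$, and let $D=[-K,K]^d$ with $K\in\mathbb N$. There are constants $C=C(d)$ and $R=R(d,X,D)$ with the following property. For every $\beta>0$ there is a ridge field whose flow satisfies $|\Phi_t(x)|\le R$ on $[0,1]\times D$, and

$$\sup_{t\in[0,1]}|\Phi_t(x)-X_t(x)|\le C(1+L)$$

for all $x\in D$ outside a set of Lebesgue measure at most $\beta$.

*Proof.* Choose $\rho$ with $(30|D|+2)\rho\le\beta$. Below, $C$ denotes constants that depend only on $d$.

*Step 1: Itineraries.* Let $\Lambda=\frac1{10}\mathbb Z\times\mathbb Z^{n+1}$. A point $a\in\Lambda$ consists of a position $a^u$ and the index of a rail. The steps

$$\pm(1/10,b,0),\qquad \pm(1/5,b,1),\qquad b\in\mathcal B,$$

generate $\Lambda$. In view of (7), we assign to a step $(\Delta u,b,m)$ the *nominal value* $P=m-\Delta u$, which is $\pm0.1$ or $\pm0.8$.

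Let $\Lambda_0$ be the finite set of points of $\Lambda$ within distance $C_0+1$ of $D$. Put $X_t=X_1$ for $t>1$. Choose $\tau\in(0,1)$ such that $|X_t-X_s|\le1$ whenever $|t-s|\le2\tau$. For each $a\in\Lambda_0$, choose a walk with the above steps,

$$a_0=a,\qquad a_1=a-(1/5,b_n,1),\qquad a_2,\ \dots,\ a_{M+1},$$

and times $0=t_0<\dots<t_M=2$, such that

$$|a_j-X_t(a)|\le C\qquad\text{for } t\in[t_{j-1},t_j],\ 1\le j\le M. \tag{8}$$

To do so, round the points $X_{k\tau}(a)$ to $\Lambda$ and join consecutive ones by walks of bounded length. The number $M$ and the times may depend on $a$.

*Step 2: Distinct landing positions.* For $s\in\frac1{10}\mathbb Z$ put $Z(s)=(s+\rho,s+2\rho)$. Since $F$ depends on $u$ alone, all rails receive the same kick at a given position. We use the numbers $r_{i,k}$ to tell the rails apart.

Let $J_*=-10\|b_n\|_1+0.8+3\rho/2$. On the rail of $a\in\Lambda_0$, the flight from $a^u$ with kick $J_*$ falls under case (b), with $P$ within $2\rho$ of $-0.8$. By (7), it lands on the rail of $a_1$, at a position $p_{a,1}$ within $\rho/5$ of the center of $Z(a_1^u)$.

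We claim that the $p_{a,1}$ are distinct for a generic choice of the $r_{i,k}$. Only points $a\ne\tilde a$ with the same position need checking. For these, (7) shows that $p_{a,1}-p_{\tilde a,1}$ is a linear form in the $r_{i,k}$. In some coordinate $i$ the two rail indices are $k\ne\tilde k$. That coordinate contributes a nonzero multiple of

$$r_{i,k+\nu}-r_{i,k}-r_{i,\tilde k+\nu}+r_{i,\tilde k},$$

where $\nu\ne0$ because no entry of $(b_n,1)$ vanishes. The coefficient of $r_{i,k}$ here is $-1$ or $-2$. So the form is nonzero, which proves the claim.

Fix such $r_{i,k}$. Then choose $p_{a,j}\in Z(a_j^u)$ for $2\le j\le M+1$ so that all the numbers $p_{a,j}$, $j\ge1$, are distinct.

*Step 3: Gates.* A *gate* is a hyperplane $\{u=c\}$ together with a kick $J_c$, a closed interval with endpoint $c$ (its *corridor*), and a number $G_c\ne0$ (its *drift*). Each gate has its own small offset $\delta\in(0,\rho)$. We use two kinds.

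- For each position $s$ of a point of $\Lambda_0$, there is an *entry gate* at $c=s+\delta$. Its kick is $J_*-\delta$, its corridor is $[s-0.1+3\rho,c]$, and its drift is $1/\tau$. By (7), the offset does not change the landing positions $p_{a,1}$.
- For each $a\in\Lambda_0$ and $1\le j\le M$, there is a gate at $c=p_{a,j}\pm\delta$, the sign being opposite to that of the nominal value of $a_{j+1}-a_j$. Its corridor joins $p_{a,j}$ to $c$, and its drift is $(c-p_{a,j})/(t_j-t_{j-1})$. Its kick is determined by (7), so that the flight from the rail of $a_j$ lands at $p_{a,j+1}$ on the rail of $a_{j+1}$.

In both cases $P$ is within $3\rho$ of its nominal value. So Lemma IV.5 applies, $|J_c|\le C$, and $G_c$ has the sign of $-P$.

For small offsets the corridors are pairwise disjoint. We have specified finitely many flights. The turning position of each depends continuously on the offset of its own gate, depends on no other offset, and is not at its own gate. By Fubini's theorem, we can fix the offsets so that no turning position is at any gate. Each of these flights then meets the gates only transversally at positive times.

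*Step 4: A system with jumps.* Let $G$ be a Lipschitz function that equals $G_c$ on a neighborhood of each corridor and is supported within distance $1$ of the corridors. For $\eta>0$, consider (5) with $F=\eta G$ and the following additional rule. When a solution crosses the gate $c$ with $g(q)\ne0$, its component $v$ jumps by

$$\frac{\eta|G_c|J_c}{|g(q)|}\,\alpha. \tag{9}$$

We write $s$ for the time of this system and call $t=\eta s$ the *slow time*.

Call $x\in D$ *good* if it lies on no gate, and its free solution meets the gates only transversally and converges to a rail at a position outside $\frac1{10}\mathbb Z+[0,3\rho]$. By Lemma IV.4 and Fubini's theorem, the other points of $D$ have measure $30\rho|D|$. For a good $x$, the limit lies on the rail of some $a\in\Lambda_0$, inside the corridor of the entry gate for $a^u$, and $|x-a|\le C$.

Fix a good $x$, and let $y^\eta$ be the solution with jumps starting from $x$. We claim that for all small $\eta$ it exists up to slow time $3/2$, meets the gates finitely often and transversally, has jumps of size at most $C$, and satisfies

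$$|y^\eta(t/\eta)-X_t(a)|\le C\qquad\text{for } t\in[0,1]. \tag{10}$$

We follow it through three kinds of phase. Here $o(1)$ refers to $\eta\to0$.

*Approach.* Suppose the solution is $o(1)$-close to a point of a free solution that from then on meets the gates only transversally and converges to a rail point not on a gate. There are finitely many such crossings, and each causes a jump of size $O(\eta)$. So $y^\eta$ converges to the free solution on bounded intervals of $s$. By a diagonal argument, it follows the free solution until it is $o(1)$-close to the limit point, and this takes slow time $o(1)$.

*Waiting.* Suppose the solution is $o(1)$-close to a rail point whose position $p\ne c$ lies in the corridor of $c$. The deviations $\tilde v,\tilde q$ from the rail obey

$$\dot{\tilde v}=-\tilde v+\eta G_c\alpha,\qquad \dot{\tilde q}=-\lambda\tilde q-10\sum_i\tilde v_i .$$

They remain $o(1)$. Measuring $s$ from the start of the phase, we get

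$$\dot u=-\lambda\tilde q=\eta G_c+o(1)e^{-\lambda s},\qquad u=p+\eta G_cs+o(1).$$

The gate is therefore reached after slow time $(c-p)/G_c+o(1)$. At that moment $g(q)=\eta G_c(1+o(1))$, so the jump (9) equals $J_c\alpha+o(1)$.

*Departure.* The solution is now $o(1)$-close to the initial point of a flight. The flight starts with $\dot u=0$, so we must exclude an immediate return to the gate. At the jump, $\tilde q$ has the sign of $-G_c$, which is the sign of $P$. On a short interval $[0,s_0]$ independent of $\eta$, we have $\dot{\tilde q}=-\lambda\tilde q+Pe^{-s}+o(1)$. Thus $\tilde q$ keeps its sign and $u$ moves strictly away from $c$, without reaching another gate. From time $s_0$ on, the solution is in an approach phase.

The solution starts with an approach phase, and then waits at the entry gate for a slow time $t_*+o(1)$, where $t_*\le\tau$. By induction on $j\le M$, it arrives near $p_{a,j}$ on the rail of $a_j$ at slow time $t_*+t_{j-1}+o(1)$, and waits until $t_*+t_j+o(1)$. During this wait and the following flight it is within distance $C$ of $a_j$. With (8) and the choice of $\tau$, this proves the claim.

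By dominated convergence, we can fix one $\eta$ for which the conclusions of the claim hold for all good $x$ outside a set of measure $\rho$.

*Step 5: Removing the jumps.* Let $\varphi_\omega\ge0$ be smooth, with integral $1$ and support in $[-\omega,\omega]$. In (5), take

$$F(u)=\eta G(u)+\eta\sum_c|G_c|J_c\,\varphi_\omega(u-c).$$

The equation for $q$ does not contain $F$, so $\dot q$ is bounded independently of $\omega$. This is where the intermediate variable $v$, and hence $d\ge3$, is needed. Consider a solution that enters the layer $|u-c|\le\omega$ with $g(q)$ tending to a nonzero value $g_0$ as $\omega\to0$. It crosses the layer in time $O(\omega)$, with $\dot u=g_0+o(1)$. During the crossing,

$$\int F(u)\,ds\longrightarrow\frac{\eta|G_c|J_c}{|g_0|}.$$

So in the limit the solution runs along the segment of the jump (9).

Apply this at each of the finitely many crossings of $y^\eta$, with continuous dependence in between. For small $\omega$, the solution of (5) stays within distance $C$ of $y^\eta$ on $[0,1/\eta]$. Fix $\omega$ for which this holds outside a further set of measure $\rho$. Since $|X_t(a)-X_t(x)|\le CL$, inequality (10) gives the required estimate for the field (5) multiplied by $1/\eta$.

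*Step 6: Confinement.* Choose $R_0$ such that $(-R_0,R_0)^d$ contains $D$ and the trajectories just estimated, and such that $\operatorname{supp}F\subset(-R_0,R_0)$. It can be taken to depend only on $d$, $X$ and $D$. Modify first the $f_i$ and then $g$ outside $[-R_0,R_0]$, keeping them bounded and Lipschitz, so that

$$\pm f_i(\pm2R_0)<-\sup|F|,\qquad \pm g(\pm2R_0)<-10\sum_i\sup|f_i| .$$

The estimated trajectories are unaffected. Every solution starting in $D$ now satisfies $|v_i|\le2R_0$ and $|q|\le2R_0$. By (6), $\ell$ is constant while $|u|>R_0$, so $|u|\le(5+40n)R_0$. This gives a bound $R$ independent of $\beta$. ∎

In the plane an orbit cannot cross itself, and a different mechanism is needed. We use a fast spiral that passes near every point of a square on each turn, and make it stop where we wish.

**Proposition IV.7.** Let $\zeta:[0,S]\to[1,2]\times[0,1]$ be a step function and let $\delta>0$. Some planar ridge field has a solution $z:[0,S]\to[-4,4]^2$ such that $|z(t)-\zeta(t)|\le\delta$ whenever $t$ is at distance at least $\delta$ from $0$ and from the jumps of $\zeta$.

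*Proof.* Consider the ridge field

$$\dot x=g(y)-\kappa f(x),\qquad \dot y=f(x). \tag{11}$$

Let $\psi$ be smooth, with simple zeros at $-1$ and $2$, with $0<\psi<9$ between them, and with $\psi(y)=(3/2+\sin Ky)^2$ on $[0,1]$. Take $f,g\in C_c^\infty$ with $f(x)=x$ and $g=\psi'/2$ on $[-4,4]$. For $\kappa=0$, the curve

$$\Gamma=\{x^2=\psi(y),\ -1\le y\le2\}$$

is a periodic orbit.

Let $\zeta_1,\dots,\zeta_M$ be the successive values of $\zeta$. For large $K$, each $\zeta_k$ is within $\delta/2$ of a point $(x_k,y_k)\in\Gamma$ with $x_k>0$ and $\psi'(y_k)>0$. By Sard's theorem we may also assume that $x_k^2$ is a regular value of $\psi$. Then $g\ne0$ wherever $\Gamma$ meets $\{x=x_k\}$, and $f\ne0$ wherever it meets $\{y=y_k\}$.

For small $\kappa>0$, the solution $(x(s),y(s))$ from $(0,-1)$ makes $M$ turns close to $\Gamma$. We keep only these turns. The solution is injective, since $x^2-\psi(y)$ has derivative $-2\kappa x^2$. On the $k$th turn there is thus an interval of times, admissible in the sense of Lemma A.1, at which it is close to $(x_k,y_k)$.

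Choose times $s_k$ in these intervals, one after another, so that the solution passes through no point $(x(s_k),y(s_l))$ with $k\ne l$. This is possible because each earlier choice excludes only finitely many times.

Apply Lemma A.1 at $s_1,\dots,s_M$ in turn. By the last condition, each application leaves $f$ and $g$ unchanged near the points where the solution meets the coordinate lines through the remaining stops. If the approximation is close enough, the remaining times, shifted by the pause, are therefore still admissible and still satisfy that condition.

Give the $k$th pause $H$ times the length of the $k$th interval of constancy of $\zeta$, and multiply the final field by $H$. For large $H$ the total travel time outside the pauses is less than $\delta$, and the result follows. ∎

We can now prove the results stated at the start of the section.

*Proof of Theorem IV.1.* By density we may assume that $X$ is regular and $L$-Lipschitz in $x$. For $h>0$, apply Proposition IV.6 to $X_t(hx)/h$, which has the same constant $L$, and to a cube $D$ containing $h^{-1}\operatorname{supp}\mu_0+[0,1]^d$. Let $\Phi$ be the resulting flow and $E$ the exceptional set. Since

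$$\int_{[0,1]^d}\mu_0\{x:x/h+z\in E\}\,dz\le|E|\le\beta,$$

the integrand is at most $\beta$ for some $z$.

The map $\tilde\Phi_t(x)=h(\Phi_t(x/h+z)-z)$ is the flow of a ridge field. Outside a set of $\mu_0$-measure $\beta$, it stays within $Ch(1+L)$ of $X_t(x)$. On all of $\operatorname{supp}\mu_0$, the difference is bounded by a constant $R'$ independent of $\beta$. Hence

$$\|\tilde\Phi-X\|^2\le C^2h^2(1+L)^2+\beta R'^2 .$$

Choose $h$ small, then $\beta$ small, and apply Lemma III.2. The last assertion follows from (4). ∎

*Proof of Corollary IV.2.* Combine Lemma A.2 with Theorem IV.1 and (4). ∎

*Proof of Theorem IV.3.* *Part 1.* We take $V_t=\dot\gamma(t)$, where $\gamma$ is a periodic unit-speed polygonal path with $\gamma(0)=0$ and period $O(\epsilon)$. Then $\mu_t$ is the translate of $\mu_0$ by $\gamma(t)$. It suffices to show that weights satisfying (3) cannot be constant throughout any one of the successive periods.

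For the cases $d=1$ and $\sigma\ge0$, let $\gamma$ go from $0$ to $5\sqrt d\,\epsilon\,e_i$ and back, for each basis vector $e_i$ in turn.

If $d=1$, then $\Phi_t$ is increasing in $x$. Monotone couplings are optimal, so (3) says that $\|\Phi_t-\mathrm{id}-\gamma(t)\|_{L^2(\mu_0)}\le\epsilon$. Let $t_1,t_2,t_3$ be the start, middle and end of a period with constant weights. Scalar autonomous solutions are monotone in time, which gives the contradiction

$$3\epsilon\le\|\Phi_{t_2}-\Phi_{t_1}\|_{L^2(\mu_0)}\le\|\Phi_{t_3}-\Phi_{t_1}\|_{L^2(\mu_0)}\le2\epsilon .$$

If $\sigma\ge0$, choose a unit vector $\xi$ such that $A^T\xi$ has nonnegative entries. One can take $\xi\in\ker A^T$ if $A$ is singular, and $\xi$ a positive multiple of $A^{-T}(1,\dots,1)^T$ otherwise. While the weights are constant, the $\xi$-component of the mean of $(\Phi_t)_\#\mu_0$ does not decrease. But $\xi\cdot\gamma$ decreases by at least $5\epsilon$ along some edge, and by (3) the two means differ by at most $\epsilon$. This is a contradiction.

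Now let $d=2$ and $\mu_0(\{x_0\})=p>0$. Put $r=\epsilon\sqrt{2/p}$ and $z(t)=\Phi_t(x_0)$. By (3) and Markov's inequality, the closed ball of radius $r$ about $z(t)-\gamma(t)$ has $\mu_0$-measure at least $p/2$. If the finitely many atoms of mass at least $p/2$ are removed from $\mu_0$, then by compactness all sufficiently small balls have mass less than $p/2$. So for small $\epsilon$ our ball contains one of these atoms, and by continuity in $t$ that atom is always $x_0$. Thus

$$|z(t)-x_0-\gamma(t)|\le r .$$

Using $2r$ as the unit of length and shifting the origin, let $x_0+\gamma$ run around the closed polygon with vertices $(-2,0),(2,0),(0,2),(0,-5)$. Consider a period with constant weights. Let $s$ be the time at which the path is at $(a,0)$ on the first edge, and $t$ the time at which it is at $(0,b)$ on the third, where $a,b\in[-2,2]$. Then $z(s)-z(t)$ is within $1$ of $(a,-b)$. The Poincaré–Miranda theorem gives $s<t$ with $z(s)=z(t)$. By uniqueness, $z$ stays in $z([s,t])$ for the rest of the period, and hence at height at least $-5/2$. It therefore cannot come within $1/2$ of $(0,-5)$, a contradiction.

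*Part 2.* The case $d\ge3$ is Theorem IV.1, and the lower bounds are in Part 1. By Lemma III.2 we may work with ridge fields. Let $X$ be the flow of $V\in\mathcal V$, and let $1/h$ be a large integer.

If $d=1$, replace $V$ by its time averages $V^h$ over intervals of length $h$, as in [6]. These are ridge fields. We have $|\int_0^t(V_s-V_s^h)(X_s(x))\,ds|\le4h$, so by Grönwall's inequality the flows differ by at most $4eh$.

If $d=2$, take a grid of squares of side $h$ whose edges are $\mu_0$-null. Choose its orientation so that the centers $x_1,\dots,x_M$ of the squares meeting $\operatorname{supp}\mu_0$ have distinct second coordinates. We use two operations.

- *Compression.* In grid coordinates with origin at a center, the field $\dot y_i=-K\sin(2\pi y_i/h)$ preserves each square. In any fixed positive time, it brings $\mu_0$-almost every point arbitrarily close to the center of its square as $K\to\infty$. We use it as the first piece and choose $K$ last. By dominated convergence it then suffices to steer the centers.
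- *Two shears.* A horizontal shear followed by a vertical one carries any points with distinct second coordinates to any points with distinct first coordinates, in any prescribed time. Each point moves along one horizontal and one vertical segment.

For general $\mu_0$, compress during $[0,h]$. On each later interval $[(k-1)h,kh]$, use two shears to move the points to within $h$ of $X_{kh}(x_j)$, with distinct first and distinct second coordinates. This gives error $O(h)$ with at most $2/h$ switches.

Now let $\mu_0$ be atomless. After a similarity independent of $h$, we may assume that all $X_t(x_j)$ lie in $[1,2]\times[0,1]$. Choose a step function $\zeta$ on $[0,3M]$, with values in this square, such that

$$|\zeta(3j-2+t)-X_t(x_j)|\le h\qquad\text{for } t\in[0,1],\ 1\le j\le M.$$

Arrange that the jump times $t\in[0,1]$ belonging to different $j$ are distinct and lie in $(0,1)$. Apply Proposition IV.7 with small $\delta<h$. The paths $z_j(t)=z(3j-2+t)$ all solve one autonomous equation and stay in $[-4,4]^2$. At each time, all but at most one of them satisfy $|z_j(t)-X_t(x_j)|\le2h$, and all do so at $t=0$. Perturb the $z_j(0)$ slightly so that their first coordinates are distinct.

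During $[0,h]$, compress and then move each $x_j$ to $z_j(0)$ by two shears. Afterwards use the field of Proposition IV.7. There are three switches. The squared error is at most a constant, independent of $h$, times $h^2$ plus the largest $\mu_0$-mass of a square. Since $\mu_0$ is atomless, this tends to $0$ with $h$. ∎

## V. CONCLUSION

For the best activation functions allowed in [6], trajectory approximation needs no switching in dimension at least three. It needs at most three switches for atomless measures in the plane, and order $1/\epsilon$ switches otherwise. It remains open whether three can be lowered in the plane. It would also be of interest to know whether a familiar sign-changing activation, such as the sine, permits a bounded number of switches.

## APPENDIX

Let $z=(x,y):[0,S]\to\mathbb R^2$ solve (11), with $\kappa>0$ and $f,g\in C_c^\infty$. A time $s_0\in(0,S)$, with $z(s_0)=(x_0,y_0)$, is *admissible* if:

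- $f(x_0)>0$, $g(y_0)>0$, and $z$ passes through $(x_0,y_0)$ only once;
- $|g(y(s))|>2\kappa f(x_0)$ whenever $x(s)=x_0$;
- $f(x(s))\ne0$ whenever $y(s)=y_0$.

**Lemma A.1.** Let $s_0$ be admissible and $\tau>0$. Consider the path on $[0,S+\tau]$ obtained by pausing $z$ at $s_0$ for time $\tau$. It is a uniform limit of solutions of (11) from $z(0)$, with $f$ and $g$ smoothly modified only in arbitrarily small neighborhoods of $x_0$ and $y_0$.

*Proof.* Choose $s_-<s_0<s_+$ so close together that $f>0$ and $g>2\kappa f$ near the arc $z([s_-,s_+])$. Both coordinates increase along this arc. Choose a small $r>0$ such that:

- $y(s_-)<y_0-r$ and $y_0+r<y(s_+)$;
- $z$ meets $\{x_0\}\times[y_0-r,y_0+r]$ only at $s_0$;
- $f(x(s))\ne0$ whenever $|y(s)-y_0|\le r$.

Let $\chi_\omega:\mathbb R\to[\omega^2,1]$ be smooth, equal to $\omega^2$ on $[-\omega,\omega]$ and to $1$ outside $[-2\omega,2\omega]$. For $|\xi|\le r$, put

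$$\tilde f(x)=f(x)\chi_\omega(x-x_0),\qquad \tilde g(y)=g(y)\chi_\omega(y-y_0-\xi).$$

The field changes by a bounded amount on two strips of width $4\omega$, which cross at $z_\xi=(x_0,y_0+\xi)$.

Near $z$ and away from $z_\xi$, admissibility shows that the modified field crosses each strip with normal speed bounded below, hence in time $O(\omega)$. By Grönwall's inequality, any compact part of $z$ that avoids $z_\xi$ is reproduced with error $O(\omega)$. This applies to $[0,s_-]$ and $[s_+,S]$ uniformly in $\xi$, and to all of $[0,S]$ when $\xi=\pm r$.

Near the arc, use $w=x+(1+\kappa)y$ as the parameter. It satisfies $\dot w=\tilde f+\tilde g>0$, and

$$\frac{dx}{dw}=\frac{\tilde g-\kappa\tilde f}{\tilde f+\tilde g},\qquad \frac{dy}{dw}=\frac{\tilde f}{\tilde f+\tilde g}>0 .$$

Both derivatives are bounded independently of $\omega$. On the intersection of the strips, $w$ ranges over an interval of length $O(\omega)$. In the horizontal strip alone, $dy/dw$ has a positive lower bound, and $y$ is monotone. In the vertical strip alone, $dx/dw$ has a positive lower bound, and $x$ is monotone both before and after the passage through the horizontal strip. So the modified solution lies in the strips for a set of $w$ of length $O(\omega)$. By Grönwall's inequality in $w$, it follows the arc with error $O(\omega)$, for every $\xi$.

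Let $T(\xi)$ be the time it takes, from time $s_-$, to reach the level $w(z(s_+))$. This function is continuous, and $T(\pm r)=s_+-s_-+O(\omega)$. The solution meets the line $y=y_0+\xi$ to the left of $x_0$ when $\xi=-r$, and to the right when $\xi=r$. For some $\xi$ it therefore passes through $z_\xi$. Its speed is $O(\omega^2)$ within distance $\omega$ of that point, so $T(\xi)\ge c/\omega$ for a constant $c>0$.

For small $\omega$, the intermediate value theorem gives a $\xi$ with $T(\xi)=s_+-s_-+\tau$. Since the arc can be taken arbitrarily short, the lemma follows. ∎

**Lemma A.2.** Let $\mu\in C([0,1];\mathcal P_2(\mathbb R^d))$, with $\mu_0$ compactly supported and atomless. For every $\epsilon>0$ there is a motion $X$ with $\sup_tW_2((X_t)_\#\mu_0,\mu_t)\le3\epsilon$.

*Proof.* Partition $[0,1]$ into intervals on which $\mu$ varies by at most $\epsilon$ in $W_2$. Glue optimal plans between consecutive partition times and interpolate linearly. This gives a random continuous path $Z$ with $Z_0\sim\mu_0$, with $\mathbb E\sup_t|Z_t|^2<\infty$, and with $W_2(\operatorname{law}Z_t,\mu_t)\le2\epsilon$ for all $t$.

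Split $\operatorname{supp}\mu_0$ into finitely many Borel sets $E$ of diameter at most $\epsilon$. An atomless finite Borel measure on a Polish space can be pushed forward, by a Borel map, to any Borel measure of the same mass on a Polish space. On each $E$, choose such a map $x\mapsto Y_\cdot(x)$ from $\mu_0|_E$ to the law of $Z$ restricted to $\{Z_0\in E\}$. Then $Y$ has the law of $Z$, and $|Y_0(x)-x|\le\epsilon$ almost everywhere. Take $X_t(x)=Y_t(x)+x-Y_0(x)$. ∎
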